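# Dequantizing Online Inference for Multilayer Neural Networks with Dense Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum computers can run inference for certain multilayer networks in time polylogarithmic in the input dimension $N$, provided that the input is already in quantum-accessible memory. This assumption has been justified by inputs that are built online, a few entries at a time, as in autoregressive generation. We show that online construction also lets a classical computer run inference in polylogarithmic time, at inverse-polylogarithmic error. We consider networks of $k$ residual blocks on $\ell_2$-normalized inputs, with arbitrary dense weights of spectral norm at most one, Lipschitz activations that are linear up to a quadratic term near zero, and no Kronecker-product layers. After polynomial-time preprocessing, our randomized algorithm handles each update or inference with $\mathrm{poly}(k,\Lambda,\log N,1/\epsilon)$ amortized arithmetic operations. Here $\epsilon$ is the $\ell_2$ error of the output distribution and $\Lambda\le 2^{O(k)}$ bounds the network's Lipschitz constants. The input may depend on all previous outputs. This class includes networks for which classical algorithms with sample-and-query access need $\tilde\Omega(\sqrt N)$ queries. We also show that *every* quantum algorithm making $Q$ black-box calls to an amplitude encoding of an online input has a deterministic classical simulation with $\mathrm{poly}(Q,\log N,1/\epsilon)$ amortized memory accesses. This second result counts memory accesses only, not computation.

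## 1 Introduction

A neural network is trained once and then evaluated many times. Inference is therefore a natural target for quantum acceleration: the weights are fixed, so the cost of storing them in quantum random access memory (QRAM) is paid only once. Rattew et al. (2025) gave a coherent quantum implementation of residual networks. When both the weights and the input are in QRAM, which they call Regime 1, it samples an output class in time $\mathrm{polylog}(N/\epsilon)^k$.

They support this regime with two arguments. The first concerns the input. Loading an $N$-dimensional vector takes time $N$, but the data structure of Kerenidis & Prakash (2017) absorbs a change to one entry in polylogarithmic time. A conversation with a language model, or a slowly changing video, can thus be loaded as it arrives. The second concerns the weights. Dequantization techniques need low-rank or sparse matrices (Tang, 2019; Chia et al., 2022; Gharibian & Le Gall, 2022), whereas the network contains a dense, full-rank layer.

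The second argument can be made rigorous for other choices of weights. A single Hadamard layer already defeats every classical algorithm with sample-and-query access to the input (Aaronson & Ambainis, 2015). Moreover, every unitary can now be applied to constant error with polylogarithmically many queries to a sufficiently large table (OpenAI, 2026). Dense layers on online inputs might therefore appear to offer a secure exponential advantage.

In this paper we show that the first argument undermines the second. If the input arrives online, then a classical algorithm can also do polylogarithmic work as each entry is written. This is enough to evaluate deep non-linear networks with arbitrary dense weights.

**Main Contributions.**

- In Section 2, we track $\|Gz\|^2$ in polylogarithmic amortized time, for any preprocessed matrix $G$ and a vector $z$ whose entries are changed adaptively.
- In Section 3, we reduce a sequence of non-linear residual blocks to such norms. The simulation has error $\delta$ per block, and its cost is polynomial in the depth and in $1/\delta$.
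- In Section 4, we prove three end-to-end results.
  - **Residual networks (Theorem 1).** For dense weights of norm at most one and regular activations (Definition 3), online inference takes amortized time polynomial in the depth, the Lipschitz bound $\Lambda$, $\log N$ and $1/\epsilon$. This covers Regime 1, even if every convolution is replaced by a dense matrix.
  - **General connections (Theorem 2).** With long skip connections and normalization inside branches, the cost is still polylogarithmic in $N$, and is singly exponential in the depth.
  - **Arbitrary quantum algorithms (Theorem 3).** If only amortized memory accesses are counted, every quantum algorithm with black-box amplitude access to an online input has a deterministic classical simulation with polynomial overhead. This includes Kronecker-product layers.

Our bounds are polynomial in $1/\epsilon$, as is usual for dequantization, whereas the quantum bound is polylogarithmic in $1/\epsilon$. We do not exclude a quantum advantage at inverse-polynomial error. We also do not exclude an advantage in running time for Kronecker-product architectures, or for inputs produced by another quantum algorithm.

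The problem we solve is the online form of the classification problem of Rattew et al. (2025).

**Definition 1 (The Online Classification Problem).** A network $h$ maps each non-zero $x\in\mathbb R^N$ to a probability vector $h(x)\in\mathbb R^C$, where $C\le N$. The network is given in advance and may be preprocessed. The input starts at $0$ and always has integer entries of absolute value at most $2^w$. At most $T$ operations then arrive, each of which may depend on all earlier answers.

- An *update* overwrites one entry of $x$.
- A *request*, made when $x\neq0$, must be answered with a sample from a probability vector $\hat y$ satisfying $\|\hat y-h(x)\|\le\epsilon$.

A prompt that is known in advance can be written during preprocessing. Dependence on earlier answers is essential for autoregressive generation, where each sampled token becomes part of the input.

**Comparison to Prior Work.** Table 1 summarizes the comparison. For one linear layer and updates that ignore the answers, it is standard to precompute $SG$ for a random sketch $S$ and to maintain $SGx$ (Alon et al., 1999; Indyk, 2006). Fuchs et al. (2022) preprocess an arbitrary matrix in a related way to compute sparse products quickly. Neither treats non-linear layers. Kerenidis et al. (2020) read out the large entries of each layer by $\ell_\infty$ tomography. We also locate the large entries, but we retain the small ones implicitly, since they may carry almost all of the norm.

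A fixed linear sketch fails on adaptive inputs (Hardt & Woodruff, 2013; Cohen & Stemmer, 2026). Our norm tracker combines sketch switching (Ben-Eliezer et al., 2020) with the logarithmic method (Bentley & Saxe, 1980). The idea of using a sketch only to detect a failure of approximate orthogonality, and of learning from that failure, is due to the robust streaming algorithm of Gribelyuk et al. (2026). We prove the version we need, which concerns time and an arbitrary preprocessed matrix. Theorem 3 builds on the classical simulation of quantum one-way messages (Aaronson, 2005; Aaronson et al., 2018).

| | Machine and input access | Weights | Non-linear layers | Error dependence |
|---|---|---|---|---|
| Tang (2019); Chia et al. (2022) | Classical, sample and query | Low rank | No | $\mathrm{poly}(1/\epsilon)$ |
| Linear sketching | Classical, non-adaptive updates | Dense | No | $\mathrm{poly}(1/\epsilon)$ |
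| Rattew et al. (2025), Regime 1 | Quantum, adaptive updates | Convolutions, dense output block | Yes | $\mathrm{polylog}(1/\epsilon)$ |
| Theorem 1 | Classical, adaptive updates | Dense in every block | Yes | $\mathrm{poly}(1/\epsilon)$ |

*Table 1: Methods whose cost per inference is polylogarithmic in $N$ at constant depth.*

**Notation.** We write $\|\cdot\|$ for the $\ell_2$ norm of a vector and the spectral norm of a matrix. We take $N\ge2$ to be a power of two, and pad all layers to width $N$. The standard basis vectors are $e_i$, and $\Pi_S$ projects onto the coordinates in $S$. Scalar functions act on vectors entry by entry. Running times count unit-cost real arithmetic, including square roots, random sampling and evaluations of the activation. Amortized time $\mathcal P$ means that the first $t$ operations take time at most $t\mathcal P$, for every $t$. In the abstract and in the summary above, the parameters $K$ and $\nu$ of Definition 3 are constants, while $w$ and $\log T$ are $O(\log N)$.

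## 2 Online Matrix-Vector Arithmetic

Our simulation never writes down a hidden vector. It only asks for norms of fixed linear images of one slowly changing vector. This section provides those norms and shows how to locate large entries from them.

### 2.1 Norm Trackers

**Definition 2 (Norm Tracker).** An $(\eta,\theta)$-tracker for $G\in\mathbb R^{m\times n}$ maintains a vector $z\in\mathbb R^n$, initially $0$, under changes to single entries. After each change it reports a number $E$ with
$$\big|E-\|Gz\|^2\big|\le\eta\|Gz\|^2+\theta^2 .$$

**Lemma 1 (Adaptive Norm Tracking, Proof in Appendix A).** *Let $\eta,\beta\in(0,1)$ and $0<\theta\le R$. There is a quantity $\mathcal P=\mathrm{poly}(1/\eta,\log(mnT/\beta),\log(2R/\theta))$ such that every $G\in\mathbb R^{m\times n}$ has a randomized $(\eta,\theta)$-tracker with preprocessing time $m^2n\mathcal P$ and memory $mn\mathcal P$. Consider any sequence of at most $T$ changes, each of which may depend on the earlier reports. With probability at least $1-\beta$, for as long as $\|Gz\|$ has never exceeded $R$, all reports are accurate and the amortized time is at most $\mathcal P$.*

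The error is relative to $\|Gz\|^2$ rather than $\|G\|^2\|z\|^2$, and the range $R/\theta$ enters only through its logarithm. This allows us to use matrices whose norms are exponential in the depth.

### 2.2 Large Entries from Norms

The following is a standard deterministic sketch for non-negative vectors (Cormode & Muthukrishnan, 2005; Nelson et al., 2014). We apply it to the squared entries of a vector.

**Lemma 2 (Large Masses, Proof in Appendix A).** *Let $\tau\in(0,1)$. There is an explicit family $\mathcal S$ of $O(\tau^{-2}\log^3N)$ sets of coordinates with the following property. Let $p\in\mathbb R^N$ be non-negative with $\sum_ip_i\le1$, and suppose that $\sum_{i\in S}p_i$ is known to within $\tau/4$ for every $S\in\mathcal S$. Then in time $\mathrm{poly}(\log N,1/\tau)$ we can find a set $I$ of size at most $4/\tau$ containing every $i$ with $p_i\ge\tau$. We also obtain positive estimates of $p_i$, for $i\in I$, with error at most $\tau/2$.*

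## 3 Architectural Blocks

**Definition 3 (Residual Block).** Fix $K\ge1$ and $\nu\in(0,1]$. An activation $f:[-1,1]\to\mathbb R$ is *regular* if it is $K$-Lipschitz and, for a given constant $c$,
$$|f(a)-ca|\le Ka^2\qquad\text{for all }a\in[-1,1].$$
For $\mu\in[\nu,1]$, let $\mathrm{norm}_\mu(u)=u/\max(\|u\|,\mu)$. A *block* is a map of the unit ball to itself of the form
$$F(v)=\mathrm{norm}_\mu\big(Av+Bf(Wv)\big),$$
where $f$ is regular and $A,B,W\in\mathbb R^{N\times N}$ have norm at most one.

Regularity implies $f(0)=0$ and $|c|\le K$. The functions $\mathrm{erf}$, $\tanh$, GELU and $a^2$ are regular with constant $K$. ReLU is not regular.

The condition also matches the method used by the quantum algorithm. The non-linear amplitude transformation of Rattew & Rebentrost (2023) applies a degree-$d$ polynomial $P$ with $P(0)=0$, scaled so that $|P(a)/a|\le1$ on $[-1,1]$, using $O(d)$ calls to its input. By Markov's inequality for polynomials, every such $P$ is regular with $K=d^2+1$.

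The key observation is that a unit vector has few large entries, and that a regular activation is nearly linear on all the others. A block is therefore close to a fixed linear map plus a sparse correction.

**Lemma 3 (One Block from Norm Estimates, Proof in Appendix B).** *Let $\delta\in(0,1]$, $\tau=(\delta\nu/3K)^2$ and $\xi=\tau/4$. Let $u$ and $q$ be unknown vectors in the unit ball, and let $B,f,c,\mu$ be as in Definition 3. There is a procedure, running in time $\mathrm{poly}(\log N,1/\tau)$, which asks for the following numbers to within $\xi$:*

1. *$\|\Pi_Sq\|^2$ for all $S\in\mathcal S$;*
2. *$\|q\pm e_i\|^2$ for at most $4/\tau$ indices $i$;*
3. *$\|u+cBq+Bg\|^2$, for one vector $g$ that it has computed.*

*The vector $g$ has at most $4/\tau$ non-zero entries, with $\|g\|\le K+1$ and $\|u+cBq+Bg\|\le K+2$. The procedure also returns $\rho\in[\nu,K+3]$ such that $v'=(u+cBq+Bg)/\rho$ satisfies*
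$$\|v'\|\le1,\qquad\big\|v'-\mathrm{norm}_\mu(u+Bf(q))\big\|\le\delta .$$

For a block we take $u=Av$ and $q=Wv$. After $t$ blocks, the simulated vector is a known scalar times a fixed matrix applied to the input and to $t$ sparse corrections. During a request we write these corrections into spare entries of the tracked vector, and we erase them afterwards.

To define the output, partition the coordinates into $C$ classes. Let $\mathrm{pool}(v)\in\mathbb R^C$ list the sum of $v_i^2$ over each class.

**Lemma 4 (Sequence of $k$ Blocks, Proof in Appendix B).** *Let $F_0,\dots,F_{k-1}$ be blocks, and let $\delta,\beta\in(0,1)$. For some*
$$\mathcal P=\mathrm{poly}\big(k,K,1/\nu,1/\delta,w,\log(NT/\beta)\big),$$
*there is a randomized data structure for the operations of Definition 1 with preprocessing time $N^3\mathcal P$ and memory $N^2\mathcal P$. With probability at least $1-\beta$, its amortized time is at most $\mathcal P$ and every request returns a sparse non-negative $\hat p\in\mathbb R^C$ with the following property. There exist $v_0,\dots,v_k$ in the unit ball such that*
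$$v_0=x/\|x\|,\qquad\|v_{t+1}-F_t(v_t)\|\le\delta\quad(0\le t<k),\qquad\|\hat p-\mathrm{pool}(v_k)\|\le\delta .$$

This lemma makes no stability assumption. It evaluates a network in which each layer has been perturbed by at most $\delta$.

## 4 Architectures

A *residual network* computes $x_0=x/\|x\|$ and $x_{t+1}=F_t(x_t)$ for $0\le t<k$. Its output $h(x)$ is the Euclidean projection of $\mathrm{pool}(x_k)$ onto the probability simplex. The projection has no effect in the usual case $\|x_k\|=1$.

Let $\Lambda\ge1$ bound the Lipschitz constants, on the unit ball, of all the maps $F_{k-1}\circ\dots\circ F_t$. The map $\mathrm{norm}_\mu$ sends $u$ to the projection of $u/\mu$ onto the unit ball, so it is $1/\mu$-Lipschitz. One may therefore always take $\Lambda=((1+K)/\nu)^k$.

**Theorem 1 (Online Inference for Dense Residual Networks).** *Consider a residual network of $k$ blocks as in Definition 3, with Lipschitz bound $\Lambda$. Let $\epsilon,\beta\in(0,1)$. For some*
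$$\mathcal P=\mathrm{poly}\big(k,\Lambda,K,1/\nu,1/\epsilon,w,\log(NT/\beta)\big),$$
*there is a classical randomized algorithm for the online classification problem with preprocessing time $N^3\mathcal P$ and memory $N^2\mathcal P$. With probability at least $1-\beta$, all of its vectors $\hat y$ have error at most $\epsilon$ and its amortized time is at most $\mathcal P$.*

*Proof.* Apply Lemma 4 with $\delta=\epsilon/(3k\Lambda)$. Let $\Psi_t=F_{k-1}\circ\dots\circ F_t$, with $\Psi_k$ the identity. Then
$$v_k-x_k=\sum_{t=0}^{k-1}\big[\Psi_{t+1}(v_{t+1})-\Psi_{t+1}(F_t(v_t))\big],$$
so $\|v_k-x_k\|\le k\Lambda\delta$. For $u,v$ in the unit ball,
$$\|\mathrm{pool}(u)-\mathrm{pool}(v)\|\le\sum_i|u_i^2-v_i^2|\le\|u-v\|\,\|u+v\|\le2\|u-v\| .$$
Hence $\|\hat p-\mathrm{pool}(x_k)\|\le(2k\Lambda+1)\delta\le\epsilon$.

Let $\hat y$ be the projection of $\hat p$ onto the simplex. Projection does not increase distances, so $\|\hat y-h(x)\|\le\epsilon$. The projection has entries $\hat y_j=\max(\hat p_j+\lambda,0)$, where $\lambda$ is found by sorting the non-zero entries of $\hat p$. Thus $\hat y$ is a mixture of a sparse distribution and the uniform distribution. We sample from it with fresh randomness. ∎

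The method extends to networks in which a layer reads any earlier layers. This allows normalization inside a branch, and the long skip connections of U-Nets.

**Theorem 2 (General Connections, Proof in Appendix C).** *Let $x_0=x/\|x\|$ and, for $1\le t\le k$, let*
$$x_t=\mathrm{norm}_{\mu_t}\Big(\sum_{j<t}A_{t,j}x_j+B_tf_t\Big(\sum_{j<t}W_{t,j}x_j\Big)\Big).$$
*Assume that each $f_t$ is regular, that $\mu_t\in[\nu,1]$, and that $\|B_t\|$, $\sum_j\|A_{t,j}\|$ and $\sum_j\|W_{t,j}\|$ are at most one. Define $h(x)$ from $x_k$ as above. Then the conclusion of Theorem 1 holds with*
$$\mathcal P=(2K/\nu)^{O(k)}\,\mathrm{poly}\big(1/\epsilon,w,\log(NT/\beta)\big).$$

### 4.1 Key Results under Differing Data Access Assumptions

**Online Input: Regime 1.** The Regime 1 architecture of Rattew et al. (2025) consists of $k+2$ of our blocks.

- Copying the input channels is a block with $B=0$.
- A residual convolution has $A=B=I$ and $f(a)=\mathrm{erf}(4a/5)$, with $W$ the convolution.
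- The output block has $A=0.51I$, $W=I$ and $f(a)=a^2$, with $B$ equal to $0.49$ times the dense layer.

On unit vectors, the norm before normalization is at least $1-8/(5\sqrt\pi)>0.09$ in a residual convolution, and at least $0.02$ in the output block. Taking $K=2$ and $\mu=\nu=0.02$ therefore reproduces the network exactly.

**Corollary 1.** *With an online input, the Regime 1 network can be evaluated classically in amortized time $2^{O(k)}\mathrm{poly}(1/\epsilon,w,\log(NT/\beta))$, with failure probability at most $\beta$ and after the preprocessing of Theorem 1. The same holds if every convolution is replaced by an arbitrary matrix of norm at most one.*

At constant depth and error, the classical memory is $\tilde O(N^2)$. This is also the size of the QRAM holding the dense layer.

**Static Input: Sample-and-Query Access.** Theorem 1 would be false if the classical algorithm only had sample-and-query access to $x$. Let $x=(a,b)$ with $a,b\in\{\pm1\}^{N/2}$, and let $\mathsf H$ be the orthogonal Hadamard matrix. Take a single block with $B=0$ and
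$$A=\frac1{\sqrt2}\begin{pmatrix}\mathsf H&I\\\mathsf H&-I\end{pmatrix}.$$
With the two halves as classes, the first class has probability $(1+\Gamma)/2$, where $\Gamma=2b^T\mathsf Ha/N$. Distinguishing $|\Gamma|\le1/100$ from $\Gamma\ge3/5$ takes $\Omega(\sqrt N/\log N)$ classical queries (Aaronson & Ambainis, 2015). Sampling does not help, because all entries have the same magnitude. Preprocessing the weights does not help either, because the bound counts only queries to $x$. Thus the quantum advantage for this network depends entirely on denying the classical algorithm a view of the loading process.

**Online Input: Arbitrary Quantum Algorithms.** One might try to recover a provable separation with a different architecture. Unconditional separations such as the one above are proved by counting accesses to memory. Our last result shows that no such argument can succeed for amplitude-encoded online inputs at inverse-polylogarithmic error, if costs are amortized.

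A *$Q$-query inference algorithm* for $h$ interleaves arbitrary input-independent quantum operations with $Q$ controlled calls to $U$ or $U^\dagger$. Whenever $U$ maps $|0\rangle|0\rangle$ to $|0\rangle\otimes x/\|x\|$, its output distribution must be within $\epsilon$ of $h(x)$ in $\ell_2$ norm. The first register is one ancilla qubit. This includes the vector-encoding operations of Rattew et al. (2025), among them tensor products.

In the *bit-probe model*, which is the cell-probe model of Yao (1981) with one-bit cells, a data structure pays only for the memory bits that it reads or writes. The network is fixed, and computation within an operation is free.

**Theorem 3 (Arbitrary Algorithms in the Bit-Probe Model, Proof in Appendix D).** *If $h$ has a $Q$-query inference algorithm with error $\epsilon\in(0,1)$, then a deterministic classical data structure maintains a probability vector within $2\epsilon$ of $h(x)$, under the operations of Definition 1, with $\mathrm{poly}(Q,w,\log N,1/\epsilon)$ amortized bit probes per operation. The number of operations is unrestricted.*

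## 5 Conclusion

Online construction makes an amplitude-encoded input affordable for a quantum computer, but it also gives a classical computer much more than sample-and-query access. For residual networks with regular activations, this is enough for polylogarithmic amortized inference at inverse-polylogarithmic error, whenever the depth and Lipschitz bound are polylogarithmic. Neither dense weights nor feedback from outputs to inputs prevents the simulation. For any other use of black-box amplitude access at this accuracy, an exponential advantage would have to come from computational hardness, since it cannot come from the amortized number of memory accesses.

## 6 Future Work

Our results leave two clear places to look for an advantage.

The first is very small error. With $C=N$ and $\epsilon\ll N^{-1/2}$, a linear number of samples reveals the magnitudes of the entries of $Ax$ to constant relative $\ell_2$ error. A classical algorithm with polylogarithmic dependence on $1/\epsilon$ would therefore approximate these magnitudes in nearly linear time for any preprocessed orthogonal $A$. We know of no such algorithm.

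The second is input-dependent routing, which is a simple use of a Kronecker product. If each layer selects one of several unitaries according to the input, then the input can describe an arbitrary circuit on $\log N$ qubits. Extending the polynomial depth dependence of Lemma 4 to such layers would simulate all these circuits from one table of size $\mathrm{poly}(N)$. This suggests mixture-of-experts architectures as candidates for an online quantum advantage.

Finally, our polynomials have large degree, and our time bounds are amortized and count real arithmetic. It would be useful to obtain small exponents, worst-case bounds and a bit-level analysis.

# Technical Appendices

Appendix A proves the two results of Section 2. Appendix B applies them to residual blocks, and Appendix C to general connections. Appendix D proves Theorem 3 and is independent of the others.

## A Online Matrix-Vector Arithmetic

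### A.1 Proof of Lemma 1

Assume $n\ge2$. In this subsection, for $a,b\in\mathbb R^n$, write $|a|=\|Ga\|$ and $\langle a,b\rangle=(Ga)^T(Gb)$. Set
$$\ell=\lceil\log_2n\rceil,\qquad\zeta=\frac\eta{100\ell},\qquad\theta_0^2=\frac{\theta^2}\ell,$$
$$M=\Big\lceil\zeta^{-2}\ln\frac{4R^2}{\zeta\theta_0^2}\Big\rceil,\qquad D=2M+1,\qquad H=\lceil\log_Dn\rceil\le\ell .$$

The idea is to split $z$ into nearly orthogonal pieces, such that pieces with large support change rarely. The norm of each piece is estimated with fresh randomness whenever that piece changes.

**Step 1: a reusable pool of estimators.** Let $c_0$ be the median of $|Z|$ for a standard Gaussian $Z$. For an absolute constant $c_1>0$,
$$\Pr[|Z|\le c_0(1-\zeta/3)]\le\tfrac12-2c_1\zeta,\qquad\Pr[|Z|\le c_0(1+\zeta/3)]\ge\tfrac12+2c_1\zeta .$$

We use the uniform convergence theorem of Vapnik & Chervonenkis (1971). For a class of sets of VC dimension $d$, a sample of size $O(\gamma^{-2}(d\log(d/\gamma)+\log(1/\beta)))$ estimates the probabilities of all the sets to within $\gamma$, except with probability $\beta/2$.

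The slabs $\{\phi\in\mathbb R^m:|\phi^Ty|\le s\}$ are intersections of two half-spaces, so they have VC dimension $O(m)$. Let the rows of $\Phi$ be a standard Gaussian sample of the size above, with $\gamma=c_1\zeta$, and store $\Phi G$. This gives the stated preprocessing time and memory. From now on, assume that the sample is accurate for every slab.

An *estimator* is a list of $r$ rows of $\Phi$, drawn uniformly and independently. Its estimate of $|a|^2$ is $c_0^{-2}$ times the squared median of $|\phi^TGa|$ over these rows. Call the estimate *accurate* if it lies in $(1\pm\zeta)|a|^2$.

By Hoeffding's inequality, an odd $r=O(\zeta^{-2}\log(1/\beta'))$ makes the estimate accurate with probability at least $1-\beta'$, for each fixed $a$. We choose $\beta'$ in Step 5. Using the stored table, the $r$ values $\phi^TGa$ take time $O(r)$ per non-zero entry of $a$.

**Step 2: the data structure.** We maintain a decomposition
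$$z=a_0+\dots+a_H,\qquad b_j=a_0+\dots+a_{j-1}.$$
All pieces start at $0$, and each is stored with a list of its support. We also keep an estimate $E_j$ of each $|a_j|^2$, initially $0$. The report is $\sum_jE_j$.

Each level $j\ge1$ has a private estimator, called its *checker*, whose $r$ values on $a_j$ and on $b_j$ are kept current. These give estimates $E_\pm$ of $|a_j\pm b_j|^2$. The level *raises an alarm*, with sign $\sigma=\mathrm{sign}(E_+-E_-)$, if
$$|E_+-E_-|>3\zeta(E_++E_-)+\theta_0^2 .$$
If $a_j=0$ or $b_j=0$, then $E_+=E_-$ and there is no alarm.

There are two operations on the pieces.

- **Collect$(j)$** replaces $a_j$ by $a_j+b_j$ and sets $a_0,\dots,a_{j-1}$ to zero.
- **Transfer$(j,\sigma)$** replaces $a_j$ by $a_j-\sigma\zeta b_j$, multiplies $a_0,\dots,a_{j-1}$ by $1+\sigma\zeta$, and then calls Collect$(j-1)$.

Both preserve $a_0+\dots+a_j$, so neither affects any level above $j$. After either operation, each level $1\le i\le j$ discards its checker and draws a new one. Each $E_i$ with $i\le j$ is recomputed with a further new estimator, which is used only once.

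The $t$-th change to $z$ is processed as follows.

1. Add the change to $a_0$, and update each checker's values on $b_j$.
2. Call Collect$(j)$ for the largest $j\le H$ such that $D^j$ divides $t$.
3. For $j=H,H-1,\dots,1$: while level $j$ raises an alarm with sign $\sigma$, call Transfer$(j,\sigma)$.

In Steps 3 and 4 we consider any initial part of a run in which all estimates are accurate and $|z|\le R$ holds throughout.

**Step 3: the reports are correct.** At a given level, write $X=\langle a_j,b_j\rangle$ and $Y=|a_j|^2+|b_j|^2$. Accuracy gives
$$|E_+-E_--4X|\le2\zeta Y,\qquad2(1-\zeta)Y\le E_++E_-\le2(1+\zeta)Y .$$
Since $\zeta\le1/3$, it follows that
$$\text{no alarm}\ \Longrightarrow\ 4|X|\le10\zeta Y+\theta_0^2,\tag{A.1}$$
$$\text{alarm with sign }\sigma\ \Longrightarrow\ 4\sigma X\ge2\zeta Y+\theta_0^2 .\tag{A.2}$$

The levels are processed downwards, so the inequality in (A.1) holds at every level once a change has been processed. As $b_{j+1}=a_j+b_j$, it says
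$$\Big||b_{j+1}|^2-|a_j|^2-|b_j|^2\Big|\le5\zeta\big(|a_j|^2+|b_j|^2\big)+\theta_0^2/2 .$$
Let $\Sigma=\sum_j|a_j|^2$. Induction from $b_1=a_0$ to $b_{H+1}=z$ gives
$$(1-5\zeta)^H\Sigma-\theta^2/2\le|z|^2\le(1+5\zeta)^H(\Sigma+\theta^2/2).$$
Since $5\zeta H\le\eta/20$, we obtain
$$(1-\eta/10)|z|^2-\theta^2/2\le\Sigma\le(1+\eta/10)(|z|^2+\theta^2/2)\le2R^2 .\tag{A.3}$$
The report lies in $(1\pm\zeta)\Sigma$, so it satisfies Definition 2.

**Step 4: transfers are rare.** By (A.2), a transfer at level $j$ changes $|a_j|^2$ to
$$|a_j|^2-2\zeta\sigma X+\zeta^2|b_j|^2\le(1-\zeta^2)|a_j|^2-\zeta\theta_0^2/2 .\tag{A.4}$$

Say that a call to Collect$(i)$ *opens a phase* at each level $1\le j\le i$. Before its first phase, a level has $a_j=0$ and makes no transfers. Within a phase, $a_j$ changes only through transfers at level $j$.

A phase opens with $b_j=0$, so it contains no transfer until the next change arrives. By (A.3), we therefore have $|a_j|^2\le2R^2$ just before its first transfer. After $s\ge1$ transfers, (A.4) gives
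$$0\le(1-\zeta^2)^s\,2R^2-\zeta\theta_0^2/2 .$$
Hence a phase contains at most $M$ transfers.

Let $\varphi_j$ count the phases opened at level $j$ during the first $t$ changes. Each is opened either by the schedule or by a transfer at a higher level, so
$$\varphi_j\le t/D^j+M\sum_{i>j}\varphi_i .$$
Since $D-1=2M$, downward induction gives $\varphi_j\le2t/D^j$. In particular, there are at most $t$ transfers in total.

For $j<H$, the pieces $a_0,\dots,a_j$ are set to zero every $D^{j+1}$ changes. In between, they receive only new changes and linear combinations of one another. Their supports therefore have size at most $D^{j+1}$. The same bound holds for $j=H$, because $n\le D^H$.

An operation at level $j$ thus costs $O(r\ell D^{j+1})$, including its new estimators. Summing over the levels, the first $t$ changes cost $O(t\,r\ell^2MD)$.

**Step 5: all estimates are accurate.** By Step 4, up to and including the first inaccurate estimate, the run draws at most $V=O(T\ell)$ estimators and makes at most $V$ estimates.

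Consider the $i$-th estimator drawn, for $i\le V$. Fix all other randomness, including that of whoever chooses the changes.

If this estimator is used only once, then the vector to which it is applied is fixed. If it is a checker, then it influences the run only through its alarms, and it is discarded at its first alarm. Consider the hypothetical run in which this checker never raises an alarm. The sequence of vectors $a_j\pm b_j$ presented to it in that run does not depend on its rows. The sequence presented in the real run is a prefix of this fixed sequence.

In either case, the probability that one of its first $V$ estimates is inaccurate is at most $V\beta'$. Take $\beta'=\beta/(2V^2)$. A union bound over the estimators and the choice of $\Phi$ completes the proof. ∎

### A.2 Proof of Lemma 2

Let $\ell=\log_2N$, and choose a prime $q$ between $4\ell/\tau$ and $8\ell/\tau$. For a bit string $s$ of length $j\le\ell$, let $P_s\in\mathbb F_q[X]$ be the polynomial whose coefficients are the bits of $s$. Let $p(s)$ be the total mass of the indices with prefix $s$.

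For $1\le j\le\ell$ and $a,b\in\mathbb F_q$, let $S_{j,a,b}$ contain the indices whose length-$j$ prefix $s$ satisfies $P_s(a)=b$. These $\ell q^2$ sets form $\mathcal S$.

The polynomials of two distinct prefixes of length $j$ agree at fewer than $\ell$ points. Hence the mass of $S_{j,a,P_s(a)}$, averaged over $a$, lies between $p(s)$ and $p(s)+\tau/4$. Averaging the given estimates instead yields
$$\hat p(s)\in[\,p(s)-\tau/4,\ p(s)+\tau/2\,].$$

Starting from the empty prefix, examine both extensions of each retained prefix, and retain those with $\hat p(s)\ge3\tau/4$. Every prefix of mass at least $\tau$ is retained. Every retained non-empty prefix has mass at least $\tau/4$, so there are at most $4/\tau$ of each length. Let $I$ be the set of retained strings of length $\ell$. ∎

## B Architectural Blocks

### B.1 Proof of Lemma 3

Let $\chi(a)=f(a)-ca$. This function is $2K$-Lipschitz and satisfies $|\chi(a)|\le Ka^2$.

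Using the first type of estimate, apply Lemma 2 to $p_i=q_i^2$ and obtain $I$. For $i\in I$, use
$$4q_i=\|q+e_i\|^2-\|q-e_i\|^2$$
to find $\hat q_i\in[-1,1]$ with $|\hat q_i-q_i|\le\xi/2$. Set $g_i=\chi(\hat q_i)$ for $i\in I$, and $g_i=0$ otherwise.

For $i\notin I$ we have $|q_i|<\sqrt\tau$, so $|\chi(q_i)|\le K\sqrt\tau\,|q_i|$. Therefore
$$\|g-\chi(q)\|\le K\sqrt\tau+K\xi\sqrt{4/\tau}\le2K\sqrt\tau\le1 .$$
Since $\|\chi(q)\|\le K$, we have $\|g\|\le K+1$. Put $y=u+Bf(q)$ and $\tilde y=u+cBq+Bg$. Then $\|\tilde y-y\|\le2K\sqrt\tau$. As $\|y\|\le1+K$, also $\|\tilde y\|\le K+2$.

Obtain $E$ within $\xi$ of $\|\tilde y\|^2$, and set $\rho=\max(\sqrt{E+\xi},\mu)$. With $\rho_0=\max(\|\tilde y\|,\mu)$, we have
$$\rho_0\le\rho\le\rho_0+\sqrt{2\xi}\le\rho_0+\sqrt\tau .$$
Thus $\rho\in[\nu,K+3]$ and $\|\tilde y/\rho\|\le1$. Finally, since $\mathrm{norm}_\mu$ is $1/\nu$-Lipschitz,
$$\Big\|\frac{\tilde y}\rho-\mathrm{norm}_\mu(y)\Big\|\le\Big\|\frac{\tilde y}\rho-\frac{\tilde y}{\rho_0}\Big\|+\frac{\|\tilde y-y\|}\nu\le\frac{(1+2K)\sqrt\tau}\nu\le\delta .\qquad∎$$

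### B.2 Proof of Lemma 4

Take $\tau$ and $\xi$ from Lemma 3, and let $L_t=A_t+c_tB_tW_t$.

**Preprocessing.** All trackers follow the same vector
$$z=(x,z^{(0)},\dots,z^{(k-1)},z^*)\in\mathbb R^{(k+2)N}.$$
Define matrices $G_t$ and $P_*$, which depend only on the network, by
$$G_0z=x,\qquad G_{t+1}z=L_tG_tz+B_tz^{(t)},\qquad P_*z=z^* .$$
Since $\|L_t\|\le1+K$, we have $\|G_t\|\le(K+2)^t$.

For each $t<k$, build independent trackers for the matrices
$$\Pi_SW_tG_t\quad(S\in\mathcal S),\qquad W_tG_t+P_*,\qquad G_{t+1}.$$
Pad the set of classes to size $N$ with empty classes. For each $S\in\mathcal S$, also build a tracker for $\Pi_{\bar S}G_k$, where $\bar S$ contains the coordinates whose class lies in $S$.

Divide the failure probability $\beta$ equally among the trackers, and give them the parameters
$$\eta=\frac\xi{2(K+2)^2},\qquad\theta^2=\frac{\xi\nu^{2k}}2 .$$
Suppose that a tracked product equals $sy$, where $s\ge\nu^k$ is known and $\|y\|\le K+2$. Dividing the report by $s^2$ then gives $\|y\|^2$ to within $\xi$.

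**Updates.** Between requests, $z=(x,0,\dots,0)$. An update to $x$ is passed to every tracker. We also maintain $\|x\|^2$ exactly.

**Requests.** Set $s_0=\|x\|\ge1$ and $v_0=x/s_0$. We maintain the invariant
$$G_tz=s_tv_t,\qquad\|v_t\|\le1,\qquad s_t\ge\nu^t,$$
where $s_t$ is known and $v_t$ is represented only implicitly.

Run Lemma 3 with $u=A_tv_t$ and $q=W_tv_t$. Its three types of estimate are supplied as follows.

1. Read the trackers for $\Pi_SW_tG_t$.
2. Set $z^*=\pm s_te_i$, read the tracker for $W_tG_t+P_*$, and reset $z^*$ to zero.
3. When the procedure produces $g_t$, write $z^{(t)}=s_tg_t$. Now $G_{t+1}z=s_t(L_tv_t+B_tg_t)$, so read the tracker for $G_{t+1}$.

Put $s_{t+1}=s_t\rho_t$ and $v_{t+1}=(L_tv_t+B_tg_t)/\rho_t$. The invariant is preserved, and Lemma 3 gives $\|v_{t+1}-F_t(v_t)\|\le\delta$.

After the last block, apply Lemma 2 to $p=\mathrm{pool}(v_k)$, using the trackers for $\Pi_{\bar S}G_k$. Let $\hat p$ hold the resulting estimates on $I$, and be zero elsewhere. Then
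$$\|\hat p-p\|^2\le\frac4\tau\Big(\frac\tau2\Big)^2+\tau\sum_{j\notin I}p_j\le2\tau\le\delta^2 .$$
Finally, erase the non-zero entries of $z^{(0)},\dots,z^{(k-1)}$.

**Cost.** There are $O(k\tau^{-2}\log^3N)$ trackers, and each request changes $O(k/\tau)$ entries of $z$. These changes depend on earlier reports, which Lemma 1 permits.

As long as all reports have been accurate, we have $s_t\le s_{\max}:=2^w\sqrt N(K+3)^k$. Every tracked product then has norm at most
$$R=\big((K+2)^k+1\big)\big(2+k(K+1)\big)\,s_{\max}.$$
So the range condition of Lemma 1 cannot fail before a tracker does. By a union bound, all trackers succeed with probability at least $1-\beta$. Since
$$\log(R/\theta)=O\big(w+\log(N/\delta)+k\log(2K/\nu)\big),$$
Lemma 1 gives the stated time and memory bounds. ∎

## C General Connections

*Proof of Theorem 2.* We again apply Lemma 3 to each layer, now with
$$u=\sum_{j<t}A_{t,j}v_j,\qquad q=\sum_{j<t}W_{t,j}v_j .$$
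Both vectors lie in the unit ball. Writing $L_{t,j}=A_{t,j}+c_tB_tW_{t,j}$, the simulated layers are
$$v_0=x/\|x\|,\qquad v_t=\rho_t^{-1}\Big(\sum_{j<t}L_{t,j}v_j+B_tg_t\Big).$$
Their errors satisfy
$$\|v_t-x_t\|\le\delta+\frac{1+K}\nu\max_{j<t}\|v_j-x_j\| .$$
Hence $\delta=\epsilon(\nu/2K)^{O(k)}$ suffices for the pooling and sampling steps of Lemma 4 and Theorem 1. It remains to supply the norm estimates.

Use $z=(x,z^{(1)},\dots,z^{(k)},z^*)$ and $s=\|x\|\ge1$. During a request, write $z^{(t)}=sg_t$, and set $z^*=\pm se_i$ when needed. Expanding the recursion for $v_t$ gives
$$sv_t=\sum_{J\subseteq\{1,\dots,t\}}\gamma_J\,G_{t,J}\,z,\qquad\gamma_J=\prod_{j\in J}\rho_j^{-1}\le\nu^{-k},$$
where the matrices $G_{t,J}$ depend only on the network. Since $\sum_j\|L_{t,j}\|\le1+K$, induction gives $\sum_J\|G_{t,J}\|\le(K+2)^t$.

Every vector whose norm is requested therefore has the form $s^{-1}\sum_J\gamma_JM_Jz$. The sum has at most $2^k$ terms, its coefficients are known at the time of the request, and the $M_J$ are fixed matrices of norm at most $(K+2)^k+1$. Its squared norm is
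$$\frac1{4s^2}\sum_{J,J'}\gamma_J\gamma_{J'}\Big(\|(M_J+M_{J'})z\|^2-\|(M_J-M_{J'})z\|^2\Big).$$

Build a tracker for each matrix $M_J\pm M_{J'}$. Because $\|z\|\le s(2+k(K+1))$, choosing $\eta=\theta^2=\xi(\nu/2K)^{O(k)}$ makes the total error in this sum at most $\xi$. The number of trackers grows by a factor $O(4^k)$ compared with Appendix B, and the range is $R=2^w\sqrt N(2K)^{O(k)}$. The rest of the argument is unchanged. ∎

## D Arbitrary Quantum Algorithms

We use two published results.

**Fact D.1 (Lloyd et al., 2014; Kimmel et al., 2017).** A circuit that does not depend on $\varrho$ implements $e^{-i\varrho t}$ to diamond-norm error $\gamma$, using $O(t^2/\gamma)$ copies of the state $\varrho$.

**Fact D.2 (Aaronson et al., 2018, Theorem 1).** Let $\varrho$ be an unknown $d$-qubit state. Two-outcome measurements $E_1,E_2,\dots$ are revealed in turn, each followed by a number within $\kappa/3$ of $\mathrm{Tr}(E_i\varrho)$. There is a deterministic learner whose hypothesis states $\omega_i$, each chosen before $E_i$ is revealed, satisfy $|\mathrm{Tr}(E_i\omega_i)-\mathrm{Tr}(E_i\varrho)|>\kappa$ for at most $O(d/\kappa^2)$ indices $i$.

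Identify a vector $u$ with $|0\rangle\otimes u$, and let $|\bot\rangle=|1\rangle|0\rangle$. For $x\ne0$, define
$$\phi_x=\frac{|\bot\rangle-x/\|x\|}{\sqrt2},\qquad U_x=(I-2\phi_x\phi_x^\dagger)(\mathsf X\otimes I),$$
where $\mathsf X$ flips the ancilla. Then $U_x|0\rangle|0\rangle=x/\|x\|$. Let $\pi(x)$ be the output distribution of the given algorithm when its oracle is $U_x$, so that $\|\pi(x)-h(x)\|\le\epsilon$. Fix $\pi(0)$ arbitrarily.

Write $x\circ\Delta$ for the result of applying a list $\Delta$ of updates to $x$. On the finite set of allowed inputs, define the pseudometrics
$$d_s(x,x')=\max_{|\Delta|\le s}\|\pi(x\circ\Delta)-\pi(x'\circ\Delta)\| .$$
We first show that about $s$ bits of information on $x$, up to polynomial factors in the other parameters, suffice for the next $s$ updates.

**Lemma D.1 (Short Summaries).** *For every $s\ge0$ and $\eta\in(0,1)$, the allowed inputs can be partitioned into at most $2^{(s+1)\mathcal L}$ sets of $d_s$-diameter at most $\eta$, where $\mathcal L=\mathrm{poly}(Q,w,\log N,1/\eta)$.*

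*Proof.* We assign a short record to each $x$, and show that inputs with the same record are close.

*Head and tail.* The *head* of $x$ consists of its $\min(2s,N)$ entries of largest magnitude. The *tail* $v$ is $x$ with these entries set to zero. The record begins with the positions and values of the head, and with the integer $\|v\|^2$. If $v=0$, these determine $x$. So assume $v\ne0$.

Fix $\Delta$ with $|\Delta|\le s$, and write
$$y=x\circ\Delta=Pv+b .$$
Here $P$ projects onto the coordinates that are neither in the head nor overwritten. The vector $b$ is supported on the other coordinates, and is determined by the head and $\Delta$.

At most $s$ tail entries are overwritten. At least $s$ head entries survive, and each is at least as large in magnitude as every tail entry. Hence
$$\|y\|\ge\|v\| .\tag{D.1}$$

*A measurement that simulates the algorithm.* Let $\psi=(|\bot\rangle+v/\|v\|)/\sqrt2$. We describe a measurement on $J=O(Q^2\eta^{-2}\log(2/\eta))$ copies of $\psi$, which depends only on the head, $\|v\|$ and $\Delta$. Its outcome distribution will be within $\eta/4$ of $\pi(y)$ in $\ell_2$ norm. Let $c>0$ be a small absolute constant, and let $\lambda=c\eta/Q$.

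First, measure $P$ on $O(\lambda^{-2}\log(2/\eta))$ copies. Except with probability $c\eta$, this estimates $\|Pv\|^2$ to within $\lambda\|v\|^2$. Add $\|b\|^2$, take the square root, and increase the result to $\|v\|$ if it is smaller. The resulting number $\alpha$ satisfies $\alpha\ge\max(\|v\|,\|b\|)$. By (D.1), a successful estimate also gives $|\alpha/\|y\|-1|\le\lambda$.

Second, consider the operator
$$Z=\big(|\bot\rangle-b/\alpha\big)\langle\bot|-\frac{\|v\|}\alpha P .$$
Its two terms have orthogonal domains and orthogonal ranges, so $\|Z\|\le\sqrt2$. Moreover,
$$Z\psi=\big(|\bot\rangle-y/\alpha\big)/\sqrt2 .$$
A measurement with Kraus operator $Z/\sqrt2$ therefore succeeds with probability at least $1/4$. On success it produces a state $\phi'$ with $\|\phi'-\phi_y\|=O(\lambda)$.

Third, apply Fact D.1 to $|1\rangle\langle1|\otimes\phi'\phi'^\dagger$, with the evolution time that gives the controlled reflection about $\phi'$. With $O(Q^2/\eta)$ copies, all $Q$ controlled reflections have total error at most $c\eta$. Enough copies are available except with probability $c\eta$. Replacing $\phi'$ by $\phi_y$ adds error $O(Q\lambda)$. The total error is $O(c\eta)$, which is at most $\eta/4$ for a suitable $c$.

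*Replacing the copies by bits.* Apply Fact D.2 to $\varrho=(\psi\psi^\dagger)^{\otimes J}$, with $\kappa=\eta^2/16$. A *test* is a pair $(\Delta,j)$, and it asks whether the measurement above returns class $j$.

While the current hypothesis errs by more than $\kappa$ on some test, present that test to the learner, together with its probability rounded to within $\kappa/3$. Append both to the record. This stops after $O(J\log N/\kappa^2)$ rounds. Each round takes $O((s+1)(w+\log N)+\log(1/\kappa))$ bits, so the record has the required length.

The final hypothesis is determined by the record. If two inputs share a record, then for every $\Delta$ their measurement distributions differ by at most $2\kappa$ in each entry. Two probability vectors differ by at most $2$ in $\ell_1$ norm, so these differ by at most $2\sqrt\kappa=\eta/2$ in $\ell_2$ norm. Adding the two simulation errors gives $d_s\le\eta$. ∎

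*Proof of Theorem 3.* Let $H=\log_2N$ and $\eta=\epsilon/(H+1)$. For $0\le j\le H$, fix the partition of Lemma D.1 with $s=2^j-1$, and fix one representative input in each part. A representative at level $j$ has a name of $2^j\mathcal L$ bits.

The memory holds $x$, a counter modulo $2^H$, the last $2^H$ updates, and the name of one representative $x^{(j)}$ at each level. Let $x[t]$ be the input after $t$ updates. Let $t_j$ be the largest multiple of $2^j$ that is at most $t$. We maintain the invariant
$$d_{2^j-1}\big(x^{(j)},x[t_j]\big)\le(H-j+1)\eta .\tag{D.2}$$
Initially, each level holds the representative of $0$.

After update $t$, we refresh each level $j$ such that $2^j$ divides $t$, in decreasing order of $j$.

- For $j=H$, read all of $x$ and store the name of its representative.
- For $j<H$, read the name of $x^{(j+1)}$ and the list $\Delta$ of updates since time $t_{j+1}$. Store the name of the level-$j$ representative of $x^{(j+1)}\circ\Delta$.

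In the second case $|\Delta|\le2^j$, so
$$d_{2^j-1}\big(x^{(j+1)}\circ\Delta,\ x[t]\big)\le d_{2^{j+1}-1}\big(x^{(j+1)},x[t_{j+1}]\big)\le(H-j)\eta .$$
Passing to the representative adds at most $\eta$. This proves (D.2).

A refresh of level $j$ probes $O(2^j(\mathcal L+w+\log N))$ bits, and occurs once every $2^j$ updates. The amortized cost is therefore $O(H(\mathcal L+w+\log N))$.

A request reads the name of $x^{(0)}$ and returns $\pi(x^{(0)})$. By (D.2), this is within $\epsilon$ of $\pi(x)$, and hence within $2\epsilon$ of $h(x)$. ∎
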